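Claude

*Autonomous unpublished manuscript*

MSC2020: 90C30, 65K05, 65F10

# NONLINEAR CONJUGATE GRADIENTS AS LINEAR CONJUGATE GRADIENTS FOR A NEARBY OPERATOR

We prove a backward error theorem for conjugate gradient methods. Suppose that the steps of a descent method satisfy the strong Wolfe curvature condition. Then its gradient norms are exactly those of the linear conjugate gradient method for one operator lying between $e^{-V}\operatorname{diag}(A,A,\dots)$ and $e^{V}\operatorname{diag}(A,A,\dots)$. Here $A$ is a positive definite reference matrix, and $V$, assumed finite, measures the total variation of the secant matrices and the total departure from the Dai–Yuan (DY) recurrence.

For a strongly convex function with bounded Lipschitz Hessian, exact line searches and a start near the minimizer, $V$ stays small over the whole unrestarted run. This holds for the DY method and for a truncated hybrid of DY and HZ (Hager–Zhang), uniformly in the dimension. These methods therefore obey the polynomial error bound of the linear method on a slightly enlarged spectrum. An example in three variables shows that hybrids imposing the conjugacy condition can instead be as slow as steepest descent, up to a constant factor, from points arbitrarily near the minimizer. For the linear method with small errors, we obtain a theorem of Greenbaum's type whose eigenvalue intervals have width linear in the error level.

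*Keywords:* unconstrained optimization, hybrid conjugate gradient methods, conjugacy condition, backward error, rate of convergence.

## Introduction

Conjugate gradient methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\tag{0.1}$$

compute

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\tag{0.2}$$

where $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The steplength is usually required to satisfy the strong Wolfe curvature condition

$$|g_{k+1}^\top s_k|\le\sigma|g_k^\top s_k|,\qquad 0\le\sigma<1.\tag{0.3}$$

Two standard parameters are those of Dai and Yuan [2] and Hager and Zhang [3],

$$\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^\top y_k},\qquad \beta_k^{HZ}=\frac{g_{k+1}^\top y_k}{d_k^\top y_k}-2\|y_k\|^2\frac{d_k^\top g_{k+1}}{(d_k^\top y_k)^2}.$$

With exact line searches they give the Fletcher–Reeves and Polak–Ribière–Polyak methods, respectively. If moreover $f$ is quadratic with Hessian $A\succ0$ and minimum value $f^*$, both give the linear method [4], for which

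$$f(x_{k+1})-f^*\le\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_{\lambda\in\operatorname{spec}A}\varphi(\lambda)^2\,\big(f(x_1)-f^*\big).\tag{0.4}$$

This bound explains the dependence on the square root of the condition number, the benefit of clustered eigenvalues, and the success of preconditioning.

Hybrid methods try to retain this behaviour for general functions. Hafaidia, Guebbai, Al-Baali and Ghiat [1] combine the DY and HZ directions so that sufficient descent and the conjugacy condition $y_k^\top d_{k+1}=0$ hold. Their analysis concerns global convergence. We ask how much of (0.4) survives, and for which hybrids.

The classical local results require restarts [5]. An early rate estimate for the unrestarted iteration had to be corrected [6], and a nonstandard first direction generally gives only linear convergence even on a quadratic [7, 8]. On the whole class of smooth strongly convex functions, the standard methods are not accelerated [9, 10], so accelerated guarantees have been obtained by inserting steps of other methods [11].

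The closest earlier work concerns rounding errors. Greenbaum [12] showed that the computed linear method behaves like the exact method for a larger matrix, whose eigenvalues lie in small intervals around those of $A$. Her estimate of the widths involves the fourth root of the precision and grows with the number of steps. Paige [13] obtained a perturbation of first order, for an augmented matrix that contains the computed tridiagonal matrix itself.

Our main result, Theorem 1, gives an exact linear model that is close to copies of $A$ alone. It allows changing Hessians, inexact line searches, arbitrary descent directions and infinitely many steps. It has three uses.

* For an unrestarted run started near a minimizer, (0.4) holds up to a factor 5 on a slightly enlarged spectrum (Theorem 2). This covers DY with exact or increasingly accurate line searches, and a truncated DY/HZ hybrid with exact line searches.
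* It identifies departure from DY as the quantity that a hybrid should keep small. Hybrids that impose conjugacy can lose the square-root rate (Theorem 3).
* For the perturbed linear method, it gives intervals of width linear in the error level (Corollary 2).

The idea is to move the part of each gradient that spoils orthogonality into a new copy of $\mathbb R^n$. We do this with Blaschke–Potapov products [14]. The identity (1.5) below is a refactorization of the kind used for discrete integrable systems [15], and the final step uses a monotonicity property of the DFP update that goes back to Fletcher [16].

Section 1 constructs the lifted vectors and Section 2 proves the equivalence. Section 3 contains the local convergence results, Section 4 the example, and Section 5 the conclusion.

## § 1. Lifting the iterates

For positive definite $P$ and $Q$, let $\|x\|_P=(x^*Px)^{1/2}$, and let $\rho(P,Q)$ be the least $t\ge0$ such that $e^{-t}P\preceq Q\preceq e^tP$. This is a metric, and it is invariant under congruence. We shall use the facts

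$$\|ab^*\|_P=\|a\|_P\|b\|_{P^{-1}},\qquad \|R^{\pm1}\|_P\le1+t\ \Longrightarrow\ \rho(R^*PR,P)\le2t.\tag{1.1}$$

Sections 1 and 2 concern arbitrary sequences $g_k$, $s_k$, with $y_k=g_{k+1}-g_k$, under one hypothesis.

**H1.** For $1\le k\le N$, we have $g_k^\top s_k<0$, condition (0.3) holds, and $y_k=A_ks_k$ with $A_k$ symmetric positive definite.

Such a matrix $A_k$ always exists, because (0.3) gives $s_k^\top y_k>0$. We fix a symmetric positive definite reference matrix $A_0=A$ with condition number $\kappa$. With $w_0=0$ and $r_0=0$, put

$$\tau_k=s_k^\top y_k,\quad r_k=\frac{g_{k+1}^\top s_k}{g_k^\top s_k},\quad w_k=\frac{s_k}{\tau_k},\quad u_k=w_{k-1}-\frac{g_k}{\|g_k\|^2},\quad e_k=w_k-u_k.$$

The vector $\|g_k\|^2u_k$ is the DY direction at $x_k$. We call $e_k$ the *defect* of step $k$. It vanishes for DY with exact line searches. Note that

$$w_k^\top y_k=1,\qquad g_k^\top w_k=-\frac1{1-r_k},\qquad g_k^\top u_k=-\frac1{1-r_{k-1}}.$$

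With $K=(1+\sigma)/(1-\sigma)$ and $V_0=0$, define

$$\ell_k=\|e_k\|_{A_k}\|g_k\|_{A_k^{-1}},\qquad \nu_k=\rho(A_{k-1},A_k)+6K\ell_k,\qquad V_k=\nu_1+\dots+\nu_k.\tag{1.2}$$

Let $\mathcal L$ be the real Hilbert space of series $X(\zeta)=\sum_{m\in\mathbb Z}X_m\zeta^m$ on $|\zeta|=1$, with square summable coefficients $X_m\in\mathbb R^n$. The inner product $\langle X,Y\rangle=\sum X_m^\top Y_m$ is the mean of $X^*Y$ over the circle. Matrix functions with real Fourier coefficients act on $\mathcal L$ by multiplication, and pointwise inequalities between them give operator inequalities. Multiplication by $A$ is denoted by $\mathbf A$, and $X\otimes Y$ is the operator $Z\mapsto\langle Y,Z\rangle X$.

The matrices

$$U_k=I+(\zeta-1)\frac{g_kg_k^\top}{\|g_k\|^2},\qquad \Theta_k=U_1\cdots U_k,\qquad\Theta_0=I,$$

are unitary on the circle. Put $p_k=(\zeta-r_k)/(1-r_k)$, so that

$$p_k=1+(1-\zeta)g_k^\top w_k,\qquad p_{k-1}=1+(1-\zeta)g_k^\top u_k.$$

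The lifted vectors are

$$G_k=\Theta_{k-1}g_k,\q Y_k=G_{k+1}-G_k=\Theta_k(g_{k+1}-\bar\zeta g_k),\qquad W_k=-\sum_{j\le k}\frac{G_j}{\|g_j\|^2},$$

$$Z_k=\frac{\Theta_kw_k}{p_k},\qquad D_k=Z_k-Z_{k-1}+\frac{G_k}{\|g_k\|^2},\qquad Z_0=0.$$

Thus $G_k$ is a polynomial of degree less than $k$, and $Z_k=W_k+D_1+\dots+D_k$.

**Lemma 1.** *The vectors $G_k$ are orthogonal, with $\|G_k\|=\|g_k\|$ and $G_k(1)=g_k$. Moreover, $\langle W_k,Y_j\rangle=\delta_{jk}$ and*

$$\langle D_k,G_j\rangle=0\quad(j\ge k),\qquad D_k=\Theta_k\Big(\frac{w_k}{p_k}-\frac{u_k}{p_{k-1}}\Big).\tag{1.3}$$

P r o o f. For $j>k$, the functions

$$G_k^*G_j=\zeta\,g_k^\top U_{k+1}\cdots U_{j-1}g_j,\qquad Z_k^*G_j=\frac{(1-r_k)\zeta}{1-r_k\zeta}\,w_k^\top U_{k+1}\cdots U_{j-1}g_j$$

are analytic on the closed disc and vanish at the origin. Hence $\langle G_k,G_j\rangle=\langle Z_k,G_j\rangle=0$. The statements on $G_k$ and $W_k$ follow.

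Next, $Z_k^*Y_k=\bar p_k^{-1}w_k^\top\big(y_k+(1-\bar\zeta)g_k\big)=1$, so $\langle Z_k,G_k\rangle=-1$. Inserting these inner products in the definition of $D_k$ gives the first part of (1.3). The second follows from $U_ku_k=w_{k-1}-p_{k-1}g_k/\|g_k\|^2$. □

We now lift the matrices. Let

$$M_k=I+(1-\zeta)w_kg_k^\top,\qquad \hat M_k=I+(1-\zeta)u_kg_k^\top,$$

$$\mathcal A_k=\Theta_kM_k^*A_kM_k\Theta_k^*,\qquad\mathcal A_0=A.$$

Since $\det M_k=p_k\ne0$ on the circle, $\mathcal A_k(\zeta)$ is positive definite.

**Lemma 2.** *The following statements hold.*

(i) $\mathcal A_kZ_k=Y_k/\tau_k$.

(ii) $\rho(\mathcal A_{k-1},\mathcal A_k)\le\rho(A_{k-1},A_k)+4K\ell_k$ *at every point of the circle.*

(iii) $\|u_k\|\,\|g_k\|\le e^{V_{k-1}}\sqrt\kappa$. *This requires only $g_k\ne0$ and H1 for the steps before $k$.*

P r o o f. We have $M_kw_k=p_kw_k$, $A_kw_k=y_k/\tau_k$ and $M_k^*y_k=g_{k+1}-\bar\zeta g_k$. These give (i).

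The main step is the identity

$$\mathcal A_{k-1}=\Theta_k\hat M_k^*A_{k-1}\hat M_k\Theta_k^*.\tag{1.4}$$

For $k=1$ it follows from $\hat M_1=U_1$. For $k\ge2$, we have $\hat M_k=U_k+(1-\zeta)w_{k-1}g_k^\top$, and hence $\hat M_kU_k^*=I+(\bar\zeta-1)w_{k-1}g_k^\top$. So (1.4) is equivalent to

$$M_{k-1}^*A_{k-1}M_{k-1}=(\hat M_kU_k^*)^*A_{k-1}(\hat M_kU_k^*).\tag{1.5}$$

Omitting the index $k-1$ on $w$, $y$ and $\tau$, we have for every $h\in\mathbb C^n$

$$(I+wh^*)^*A_{k-1}(I+wh^*)=A_{k-1}+\frac{(y+h)(y+h)^*-yy^\top}{\tau}.$$

On the left of (1.5), $y+h=g_k-\bar\zeta g_{k-1}$. On the right, $y+h=\zeta g_k-g_{k-1}$. These vectors differ by the unimodular factor $\zeta$, which proves (1.5).

Since $g_k^\top\hat M_k=p_{k-1}g_k^\top$ and $g_k^\top M_k=p_kg_k^\top$, we have $M_k=E\hat M_k$, where

$$E=I+\frac{1-\zeta}{p_{k-1}}e_kg_k^\top,\qquad E^{-1}=I-\frac{1-\zeta}{p_k}e_kg_k^\top.$$

For $|r|<1$,

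$$|\zeta-r|^2=(1-r)^2+r|1-\zeta|^2\ge\tfrac14(1+r)^2|1-\zeta|^2.$$

Thus $|1-\zeta|/|p_j|\le2K$, and $\|E^{\pm1}\|_{A_k}\le1+2K\ell_k$. By (1.4), $\rho(\mathcal A_{k-1},\mathcal A_k)=\rho(A_{k-1},E^*A_kE)$. Now (1.1) gives (ii).

Finally, (ii) gives $\rho(A,\mathcal A_{k-1})\le V_{k-1}$. By (1.4), $\|A_{k-1}^{1/2}\hat M_k(\zeta)\|^2\le e^{V_{k-1}}\|A\|$. Subtracting the values at $\zeta=-1$ and $\zeta=1$ yields

$$\|u_k\|_{A_{k-1}}^2\|g_k\|^2\le e^{V_{k-1}}\|A\|.$$

Together with $A_{k-1}\succeq e^{-V_{k-1}}A$, this proves (iii). □

The next lemma replaces $Z_k$ by $W_k$ in part (i).

**Lemma 3.** *There are positive definite operators $\mathcal B_k$ on $\mathcal L$ such that $\mathcal B_0=\mathbf A$ and*

$$\mathcal B_kW_k=Y_k/\tau_k,\qquad\rho(\mathcal B_{k-1},\mathcal B_k)\le\nu_k.$$

P r o o f. Put $R_k=I-D_k\otimes G_k$ and $T_k=R_k\cdots R_1$. By (1.3),

$$R_k^{-1}=I+D_k\otimes G_k,\qquad T_k=I-\sum_{j\le k}D_j\otimes G_j,\qquad T_k^*Y_k=Y_k.$$

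Since $\langle G_j,W_k\rangle=-1$ for $j\le k$, we also have $T_kW_k=Z_k$. Therefore $\mathcal B_k=T_k^*\mathcal A_kT_k$ satisfies the required equation, by Lemma 2(i).

From $M_ku_k=p_{k-1}w_k-e_k$ and (1.3), we get $M_k\Theta_k^*D_k=e_k/p_{k-1}$. Also $M_k^{-*}\Theta_k^*G_k=\bar\zeta g_k/\bar p_k$. The mean of $|p_j|^{-2}$ is $(1-r_j)/(1+r_j)\le K$. Hence

$$\|D_k\|_{\mathcal A_k}\|G_k\|_{\mathcal A_k^{-1}}\le K\ell_k.$$

By (1.1) and Lemma 2(ii),

$$\rho(\mathcal B_{k-1},\mathcal B_k)=\rho(\mathcal A_{k-1},R_k^*\mathcal A_kR_k)\le\rho(\mathcal A_{k-1},\mathcal A_k)+2K\ell_k\le\nu_k.\qquad\square$$

## § 2. Equivalence with the linear method

Let $\mathcal H\subset\mathcal L$ consist of the series without negative powers. If $N$ is finite, we take instead the polynomials of degree at most $N$, so that $\mathcal H=(\mathbb R^n)^{N+1}$. On this space $\mathbf A=\operatorname{diag}(A,A,\dots)$.

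**Theorem 1.** *Suppose that H1 holds with $N\le\infty$ and that $V=V_N<\infty$. Then there is a self-adjoint operator $H$ on $\mathcal H$ with*

$$e^{-V}\mathbf A\preceq H\preceq e^{V}\mathbf A\tag{2.1}$$

*and the following property. The linear conjugate gradient method for*

$$F(X)=\tfrac12\langle X,HX\rangle+g_1^\top X_0,$$

*started at $X=0$, has gradients $G_k$ and steps $S_k=\tau_kW_k$. In particular, its $k$-th gradient has norm $\|g_k\|$, the blocks of that gradient add up to $g_k$, and its $k$-th step reduces $F$ by $s_k^\top y_k/2$. If all defects vanish, the blocks of $S_k$ add up to $s_k$.*

P r o o f. First let $N$ be finite. Put $\Pi_k=I-W_k\otimes Y_k$ and $H_{N+1}=\mathcal B_N$. Apply DFP updates in reverse order:

$$H_k=\Pi_k^*H_{k+1}\Pi_k+\frac{Y_k\otimes Y_k}{\tau_k},\qquad k=N,\dots,1.$$

Since $\langle W_j,Y_k\rangle=\delta_{jk}$, induction gives $H_kW_j=Y_j/\tau_j$ for $k\le j\le N$.

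By Lemma 3, the $k$-th update leaves $\mathcal B_k$ unchanged:

$$\mathcal B_k=\Pi_k^*\mathcal B_k\Pi_k+\frac{Y_k\otimes Y_k}{\tau_k}.$$

Hence $\rho(H_k,\mathcal B_k)\le\rho(H_{k+1},\mathcal B_k)$, and so

$$\rho(H_k,\mathcal B_{k-1})\le\rho(H_{k+1},\mathcal B_k)+\nu_k.$$

It follows that $\rho(H_1,\mathbf A)\le V$ and $H_1S_k=Y_k$ for all $k\le N$. If $N=\infty$, take a weak limit point of the operators constructed for finite $N$. Both properties pass to the limit.

Let $H$ be the compression of this operator to $\mathcal H$. It satisfies (2.1). It also satisfies $HS_k=Y_k$, because $S_k,Y_k\in\mathcal H$.

The initial gradient of $F$ is $G_1$. If the first $k$ gradients are $G_1,\dots,G_k$, then the $k$-th conjugate gradient direction is $\|G_k\|^2W_k$. The step $S_k$ along it produces the gradient $G_k+HS_k=G_{k+1}$, which is orthogonal to $W_k$. So this step is the exact one, and it reduces $F$ by $\langle S_k,Y_k\rangle/2=\tau_k/2$.

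If all defects vanish, then $w_k=W_k(1)$, which gives the last statement. □

Define

$$\Sigma_V=\bigcup_{\lambda\in\operatorname{spec}A}[e^{-V}\lambda,e^V\lambda],\qquad \mathcal E_k(V)=\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_{\Sigma_V}|\varphi|.$$

**Corollary 1.** *Under the assumptions of Theorem 1, $\operatorname{spec}H\subset\Sigma_V$. For every finite $k$ with $0\le k\le N$,*

$$\|g_{k+1}\|\le e^V\sqrt\kappa\,\mathcal E_k(V)\|g_1\|,\qquad\sum_{j=k+1}^N\tau_j\le e^V\mathcal E_k(V)^2\|g_1\|_{A^{-1}}^2.\tag{2.2}$$

P r o o f. Let $z\notin\Sigma_V$ be real. By (2.1), $H-zI$ is uniformly positive on the spectral subspace of $\mathbf A$ above $z$ and uniformly negative on its complement. So $H-zI$ is invertible.

The bound (0.4) for $F$ reads $\|G_{k+1}\|_{H^{-1}}\le\mathcal E_k(V)\|G_1\|_{H^{-1}}$. The remaining decrease of $F$ gives $\sum_{j>k}\tau_j\le\|G_{k+1}\|_{H^{-1}}^2$. Now use (2.1). □

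The Chebyshev polynomials give

$$\mathcal E_k(V)\le2\Big(\frac{e^V\sqrt\kappa-1}{e^V\sqrt\kappa+1}\Big)^k.\tag{2.3}$$

If $A$ has $m$ distinct eigenvalues, the powers of its minimal polynomial give

$$\mathcal E_{jm}(V)\le\big[(e^V-1)(e^V\kappa)^{m-1}\big]^j.\tag{2.4}$$

Our first application is to the linear method with errors in the products, the directions and the steplengths.

**Corollary 2.** *Suppose that, for $k\le N$, we have $g_k\ne0$ and*

$$d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}+\eta_k,\qquad g_{k+1}=g_k+\alpha_k(Ad_k+\xi_k),\qquad\alpha_k=(1+\theta_k)\frac{\|g_k\|^2}{d_k^\top Ad_k},$$

*where the term in $d_0$ is absent and*

$$\|\eta_k\|\le\delta\|d_k\|,\qquad\|\xi_k\|\le\delta\|A\|\|d_k\|,\qquad|\theta_k|\le\delta\kappa.$$

*There is an absolute constant $C$ such that, if $CN\kappa^2\delta\le1$, then Theorem 1 applies with $s_k=\alpha_kd_k$ and $V\le CN\kappa^2\delta$.*

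P r o o f. All constants implied by $O(\cdot)$ are absolute. Take $A_k=A+E_k$, where $E_k$ is a multiple of a reflection with $E_kd_k=\xi_k$. Then $\|E_k\|\le\delta\|A\|$, so $\rho(A,A_k)\le2\kappa\delta$ and $d_k^\top y_k=(1+O(\kappa\delta))\|g_k\|^2$.

Thus $v_k=d_k/\|g_k\|^2$ equals $(1+O(\kappa\delta))w_k$. With $v_0=0$, we have

$$e_k=(w_k-v_k)-(w_{k-1}-v_{k-1})+\eta_k/\|g_k\|^2.$$

Since $\|w_k\|\le\|u_k\|+\|e_k\|$ and $\|w_{k-1}\|\le\|u_k\|+1/\|g_k\|$, it follows that

$$\|e_k\|\|g_k\|=O(\kappa\delta)\,(1+\|u_k\|\|g_k\|).$$

Assume inductively that the steps before $k$ satisfy H1 with $\sigma=1/2$, and that $V_{k-1}\le1$. Lemma 2(iii) gives $\|e_j\|\|g_j\|=O(\kappa^{3/2}\delta)$ for $j\le k$. The identity $g_k^\top w_k=-1+\sum_{j\le k}g_j^\top e_j$ then shows that step $k$ is a descent step with $|r_k|\le1/2$. Also $\ell_k=O(\kappa^2\delta)$. Hence $V_k=O(k\kappa^2\delta)$, which closes the induction when $C$ is large enough. □

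## § 3. Local convergence results

We return to problem (0.1), under the following hypothesis.

**H2.** The function $f$ is twice continuously differentiable, $0\prec\mu I\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is Lipschitz continuous with constant $L_2$.

Let $x^*$ be the minimizer, and put

$$A=\nabla^2f(x^*),\qquad A_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad\Delta=f(x_1)-f^*.$$

Note that $\rho(P,Q)\le\|P-Q\|/\mu$ whenever $P,Q\succeq\mu I$. Below, $C$ and $q\in(0,1)$ denote constants that may change from line to line. They do not depend on $n$, $k$ or $x_1$.

We consider the following family of hybrids.

**Algorithm 1.**

Step 1. Choose $x_1$, and set $d_1=-g_1$ and $k=1$.

Step 2. Stop if $g_k=0$. Otherwise find $x_{k+1}$ by an exact line search along $d_k$.

Step 3. Choose $\vartheta_k\in[0,1]$ by any rule, and set
$$d_{k+1}=-g_{k+1}+\big[(1-\vartheta_k)\beta_k^{DY}+\vartheta_k\beta_k^{HZ}\big]d_k.$$

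Step 4. Increase $k$ by one and return to Step 2.

The choice $\vartheta_k\equiv1$ imposes conjugacy. It gives the iterates of the method of [1] with exact line searches, because both branches of that method then produce a positive multiple of the HZ direction. The family also contains the *truncated hybrid*

$$\beta_k=\max\{0,\min(\beta_k^{HZ},\beta_k^{DY})\},\tag{3.1}$$

which for exact line searches coincides with a method of Dai and Yuan [17].

Put

$$c_k=\frac{g_{k+1}^\top g_k}{\tau_k},\qquad\chi_k=1-\frac{\vartheta_k\tau_kc_k}{\|g_{k+1}\|^2},\qquad c_k^+=\max(c_k,0).$$

In Algorithm 1 we have $c_1=0$ and

$$g_k^\top w_k=-1,\qquad g_{k+1}^\top w_k=0,\qquad w_{k+1}=\chi_kw_k-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad\mu\tau_k\|w_k\|^2\le1.\tag{3.2}$$

**Lemma 4.** *Let H2 hold and let $\|x_1-x^*\|$ be sufficiently small. Then every run of Algorithm 1 satisfies $\|x_k-x^*\|\le Cq^k\|x_1-x^*\|$ and*

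$$c_{k+1}=\chi_k(1-\vartheta_k)c_k+\delta_k,\qquad|\delta_k|\le Cq^k\|x_1-x^*\|.\tag{3.3}$$

*Moreover, $\sum_k\vartheta_kc_k^+\le C\|x_1-x^*\|$. The constants and the required closeness depend only on $\mu$, $L$ and $L_2$.*

P r o o f. Write $\gamma(B,g,w)=\|g\|^2w^\top Bw+g^\top Bw$, so that $c_k=\gamma(A_k,g_k,w_k)$. By (3.2),

$$\gamma(A_k,g_{k+1},w_{k+1})=\chi_k\|g_{k+1}\|^2\,\frac{y_k^\top w_{k+1}}{\tau_k}=\chi_k(1-\vartheta_k)c_k\le(1-\vartheta_k)c_k^+.\tag{3.4}$$

The inequality holds because $\chi_k\le1$ when $c_k>0$, and $\chi_k\ge1$ otherwise. So the equation in (3.3) holds with

$$|\delta_k|\le2\|A_{k+1}-A_k\|\,\|g_{k+1}\|^2\|w_{k+1}\|^2.$$

Assume inductively that $c_k\le2L$ and that $\|g_j\|\|w_j\|\le2\sqrt{L/\mu}$ for $j\le k$. By (3.4), the number $t=\|g_{k+1}\|\|w_{k+1}\|_{A_k}$ satisfies $t^2-\sqrt L\,t\le2L$. Hence $t\le2\sqrt L$, and the bound on $\|g_j\|\|w_j\|$ extends to $j=k+1$.

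Each of these steps reduces $f$ by at least

$$\frac1{2L\|w_j\|^2}\ge\frac{\mu^2}{4L^2}\,\big(f(x_j)-f^*\big).$$

This gives the geometric bounds on the iterates up to $x_{k+2}$, and therefore on $\delta_1,\dots,\delta_k$. Summing $c_{j+1}^+\le(1-\vartheta_j)c_j^++|\delta_j|$ yields

$$c_{k+1}^++\sum_{j\le k}\vartheta_jc_j^+\le C\|x_1-x^*\|.$$

For a sufficiently close start the right side is at most $2L$, which closes the induction. □

**Theorem 2.** *Let H2 hold, and let $V$ be the sum (1.2) over the entire unrestarted run.*

(i) *For DY with exact line searches, if $\varepsilon=L_2\sqrt{2\Delta}/\mu^{3/2}\le1/25$, then $V\le4\varepsilon$.*

(ii) *For DY with steps satisfying $f(x_{k+1})\le f(x_k)$ and $|r_k|\le\min(1/2,K_0\|g_k\|)$, if $\Delta$ is sufficiently small, then $V\le C\Delta^{1/2}$.*

(iii) *For the truncated hybrid (3.1) with exact line searches, if $\Delta$ is sufficiently small, then $V\le C\Delta^{1/4}$.*

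*The constants and thresholds depend only on $\mu$, $L$, $L_2$ and, in (ii), $K_0$. In each case Theorem 1 applies to the whole run, and*

$$f(x_{k+1})-f^*\le5\,\mathcal E_k(V)^2\,\big(f(x_1)-f^*\big)\qquad\text{for all }k.\tag{3.5}$$

P r o o f. On the convex set $\{f\le f(x_1)\}$ we have $\|x-x^*\|\le\sqrt{2\Delta/\mu}$, and hence $\rho(A,\nabla^2f(x))\le\varepsilon$. Averaging the Hessian between $x^*$ and $x_1$ gives

$$\|g_1\|_{A^{-1}}^2\le e^{2\varepsilon}\|x_1-x^*\|_A^2\le2e^{3\varepsilon}\Delta.\tag{3.6}$$

(i) Here all defects vanish. Apply Theorem 1 to the first $N$ steps, with $N$ finite. Since $Z_k=W_k$, we have $\|w_k\|=\|W_k\|$.

Put $t_k=\sum_{j=k}^N\tau_j$ and $R=\sum_{j=k}^NS_j$. Then $\langle W_k,R\rangle=t_k\|W_k\|^2$ and $\langle R,HR\rangle=t_k$. The Cauchy–Schwarz inequality and (2.1) give $\|W_k\|^2\le e^{V_N}/(\mu t_k)$. Using $\sum\tau_k/\sqrt{t_k}\le2\sqrt{t_1}$, (2.2) and (3.6), we obtain

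$$\sum_{k\le N}\|s_k\|=\sum_{k\le N}\tau_k\|W_k\|\le2e^{V_N+3\varepsilon/2}\sqrt{2\Delta/\mu}.$$

The matrix $A_k$ is within $L_2\|s_k\|/2$ of the Hessian at either end of its step. Therefore

$$V_N\le\frac{L_2}{\mu}\Big(\|x_1-x^*\|+\sum_{k\le N}\|s_k\|\Big)\le\varepsilon\big(1+2e^{V_N+3\varepsilon/2}\big).$$

Suppose that $V_{N-1}\le4\varepsilon$. Since $\nu_N\le2\varepsilon$, we have $V_N\le6\varepsilon$. The last display then gives $V_N\le\varepsilon(1+2e^{0.3})<4\varepsilon$, and (i) follows by induction.

(ii) For DY, $d_k=\|g_k\|^2u_k$ is a descent direction, and

$$e_k=\frac{r_k-r_{k-1}}{1-r_k}\,u_k.$$

Suppose that $V_{k-1}\le1$. By (2.2) and (2.3), $\|g_j\|\le Cq^j\|g_1\|$ for $j\le k$. Monotonicity places both $x_j$ and $x_{j+1}$ within $\|g_j\|/\mu$ of $x^*$. Lemma 2(iii) gives $\ell_j\le C|r_j-r_{j-1}|$. Hence $\nu_j\le Cq^j\|g_1\|$ for $j\le k$, so $V_k\le C\Delta^{1/2}$. For small $\Delta$ this is at most 1, which closes the induction.

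(iii) For (3.1) we have $0\le\chi_k\le1$. Whenever $c_k>0$, either $\vartheta_k=1$ or $\chi_k=0$. Thus (3.3) gives $c_{k+1}^+\le|\delta_k|$.

By (3.2), $e_1=0$ and $e_{k+1}=(\chi_k-1)w_k$. Consequently,

$$\|e_{k+1}\|^2\|g_{k+1}\|^2\le(1-\chi_k)\|g_{k+1}\|^2\|w_k\|^2\le\tau_kc_k^+\|w_k\|^2\le c_k^+/\mu.$$

Lemma 4 now gives $\sum\ell_k\le C\|x_1-x^*\|^{1/2}$ and $\sum\rho(A_{k-1},A_k)\le C\|x_1-x^*\|$. This proves (iii).

In all three cases $g_k\to0$ or the run terminates, by (2.2) and (2.3). Convexity gives $f(x_j)-f(x_{j+1})\le-g_j^\top s_j\le2\tau_j$. Summing over $j>k$ and using (2.2) and (3.6), we get (3.5) with the factor $4e^{V+3\varepsilon}$. This is at most 5 when $\Delta$ is small. In case (i) the factor is $2e^{7\varepsilon}<3$, since $r_j=0$. □

By (2.3), these methods reduce the error by a factor $\epsilon\le1/2$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations. By (2.4), they also exploit repeated eigenvalues throughout the run, and (3.5) covers clusters in the same way. No restart is needed, and the methods use no knowledge of the spectrum.

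## § 4. An example of the cost of conjugacy

When the linear method would terminate, the new gradient of the nonlinear method is of second order. The DY direction then nearly discards the old direction. The conjugacy condition retains a multiple of it comparable with the new gradient. We show that this can affect the rate permanently.

**Theorem 3.** *Let $\kappa\ge4$ and $0<\vartheta\le1$. There is a $C^\infty$ function on $\mathbb R^3$ satisfying H2, with $x^*=0$, $f^*=0$ and $A=\operatorname{diag}(1,1,\kappa)$, and there is a nonempty open cone $\Gamma$, with the following property. For all sufficiently small $x_1\in\Gamma$, every run of Algorithm 1 with $\vartheta_2\ge\vartheta$ is infinite and satisfies*

$$f(x_{k+1})\ge\Big(1+\frac{200}{\vartheta^2\kappa}\Big)^{-1}f(x_k),\qquad k\ge3.\tag{4.1}$$

P r o o f. Let $f(x)=\frac12x^\top Ax+\psi(x/R)P(x)$. Here $P$ is a cubic form chosen below, and $\psi$ is smooth, compactly supported and equal to 1 near the origin. For small $R$, H2 holds with $\mu=4/5$.

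For vectors $a$ and $b$, write $a\wedge b=a_1b_2-a_2b_1$, and put $\omega_k=x_k\wedge w_k=x_{k+1}\wedge w_k$. We show that $|\omega_3|$ is large and that $|\omega_k|$ remains large.

*The first two steps.* Take

$$z=(1,0,\kappa^{-1/2})^\top,\qquad\bar x=\frac2{\kappa-1}(\kappa,0,-\kappa^{-1/2})^\top,\qquad v=(0,1,0)^\top.$$

Then $A\bar x$ is orthogonal to $Az$ and $v$, and $z=\bar x-\frac{\kappa+1}{2\kappa}A\bar x$.

Scaling the starting point by a small $t>0$ is equivalent to using the function $\frac12x^\top Ax+tP(x)$. The quantities $\omega_k$ are unaffected by this change of variables. The second direction does not depend on $\vartheta_1$, since $c_1=0$. At $t=0$ the method terminates in two steps. By the implicit function theorem,

$$x_3=t\,b(x_1)+O(t^2)$$

uniformly for $x_1$ near $\bar x$, where $b$ is continuous.

Choose $P(x)=(l^\top x)^2\,m^\top x$, with $l^\top\bar x=0$ and $l^\top z=1$. Then $\nabla P(\bar x)=0$ and $\nabla P(z)=(I+2lz^\top)m$. This matrix has determinant 3, so we may arrange $\nabla P(z)=a_1Az+a_2v$ for any $a_1$ and $a_2$.

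From $x_1=\bar x$ we then reach $x_2=z$ exactly, and

$$d_2=(1+2ta_1)\big[-z/\hat\alpha+t(a_1Az-a_2v)\big]+O(t^2),$$

where $\hat\alpha$ is the second steplength at $t=0$. Hence $b(\bar x)$ is the projection of $\hat\alpha(a_1Az-a_2v)$ along $z$ onto the plane $(Az)^\perp$. Since $z$, $Az$ and $v$ form a basis, every vector of that plane can be obtained. We choose

$$Ab(\bar x)=(-\kappa^{-1/2},1,1)^\top,$$

which is orthogonal to $z$, as required.

Let $\hat x_2$ be the second iterate at $t=0$. Then

$$w_2=-\frac{\hat x_2}{\hat x_2^\top A\hat x_2}+O(t),\qquad g_2=A\hat x_2+O(t),\qquad g_3=tAb+O(t^2).$$

Substitution in (3.2) gives

$$\omega_3=\vartheta_2\,\frac{(Ab)^\top A\hat x_2}{\|Ab\|^2}\cdot\frac{b\wedge\hat x_2}{\hat x_2^\top A\hat x_2}+O(t).$$

At $x_1=\bar x$, the coefficient of $\vartheta_2$ has absolute value

$$\frac{\sqrt\kappa-\kappa^{-1/2}}{2(2+1/\kappa)}\ge\frac{\sqrt\kappa}6.$$

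By continuity, in the original variables there is an open cone $\Gamma$ such that $|\omega_3|\ge\vartheta\sqrt\kappa/7$ for all small $x_1\in\Gamma$.

*The later steps.* By (3.2) and strong convexity,

$$\mu\tau_k\omega_k^2\le\|x_{k+1}\|^2\le\min\Big\{\frac{\|g_{k+1}\|^2}{\mu^2},\ \frac{2f(x_{k+1})}{\mu}\Big\}.\tag{4.2}$$

In particular, the run cannot stop while $\omega_k\ne0$. Since $x\wedge Ax=0$, we have $|x\wedge\nabla f(x)|\le C\|x\|^3$. Thus (3.2) gives

$$\omega_{k+1}=\chi_k\omega_k+O(\|x_{k+1}\|).$$

By (4.2), $1-\chi_k\le\vartheta_kc_k^+/(\mu^3\omega_k^2)$. Put $\Omega=\vartheta\sqrt\kappa/8$. As long as $|\omega_k|\ge\Omega$, we obtain

$$|\omega_{k+1}|\ge|\omega_k|-\frac{\vartheta_kc_k^+}{\mu^3\Omega}-C\|x_{k+1}\|.$$

By Lemma 4, the subtracted terms have sum $O(\|x_1\|)$. So $|\omega_k|\ge\Omega$ for all $k\ge3$ when $x_1$ is small enough. Finally, convexity and (4.2) give

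$$f(x_k)-f(x_{k+1})\le\tau_k\le\frac{2f(x_{k+1})}{\mu^2\Omega^2}=\frac{200}{\vartheta^2\kappa}f(x_{k+1}),$$

which is (4.1). □

With exact line searches, Theorem 3 covers the HZ, Hestenes–Stiefel and Polak–Ribière–Polyak methods, the method of [1], and every fixed convex combination that gives HZ a positive weight. For fixed $\vartheta$, their iteration count on this example is of order at least $\kappa\log(1/\epsilon)$ as $\epsilon\to0$.

On the same function and from the same points, (2.4) and (3.5) show that the convergence factors of DY and of (3.1) tend to zero as $x_1\to0$. Hence the defect terms in (1.2) cannot be dropped.

## § 5. Conclusion

A descent method satisfying (0.3) has an exact linear conjugate gradient model. The distance of that model from copies of $A$ is bounded by the accumulated variation of the secant matrices and the accumulated departure from DY. Near a minimizer satisfying H2, and with accurate line searches, this transfers the polynomial error bound to the unrestarted DY method. With exact line searches it does the same for the truncated hybrid, whereas imposing conjugacy at every step can destroy the bound.

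The rate results for nonlinear functions are local. We claim no such rate for a fixed line search tolerance $\sigma>0$, where the sum (1.2) need not be finite.
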